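# A SHORT PROOF OF CONSISTENCY FOR THE GENERAL NONPARAMETRIC CLASSIFICATION METHOD UNDER A MARGIN CONDITION

Claude

*Autonomous unpublished manuscript*

The general nonparametric classification (GNPC) method assigns $N$ examinees to proficiency classes from their responses to $J$ items. Chiu and Köhn (2019) stated that it is uniformly consistent if the initial classification is uniformly consistent, the responses are independent, the Q-matrix is complete, and $\log N=o(J)$. As printed, that statement is false: it fails for a DINA model with slipping and guessing parameters 0.4. In this article, completeness is strengthened to a margin condition on the item response probabilities, and the corrected theorem is proven from first principles in less than a page. The key observation is that, given the mean response of a class to an item, each member's response is a Bernoulli variable with exactly that mean. For a fixed sequence of items with a complete Q-matrix and success probabilities bounded away from 0 and 1, the margin condition is also necessary for consistency at all the sample sizes that the theorem permits.

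*Key words:* cognitive diagnosis, Q-matrix, DINA model, general nonparametric classification method, uniform consistency, exchangeability.

## 1. Introduction

Cognitive diagnosis describes an examinee by the attributes that he or she has mastered. The possible attribute profiles define proficiency classes, and a test is used to decide which class each examinee belongs to. The nonparametric classification (NPC) method (Chiu & Douglas, 2013) chooses the class whose ideal response vector is nearest to the observed responses. Wang and Douglas (2015) developed its consistency theory. The general NPC (GNPC) method (Chiu, Sun, & Bian, 2018) estimates some entries of the ideal response vectors from the data, so that it can adapt to a wider range of diagnostic classification models (DCMs).

The main result of Chiu and Köhn (2019, Theorem 2) asserts that the GNPC method, started from a uniformly consistent classification, is uniformly consistent. Their argument passes through four lemmas, a proposition, and an asymptotic normality theorem, and ends with an appeal to Wang and Douglas (2015). Ma, de la Torre, and Xu (2023) obtained uniform consistency for a family of loss functions. They assume a consistently classified calibration sample, probabilities bounded away from 0 and 1, and class separation proportional to test length. They first prove that the estimated class centroids converge and then treat the classification. Cui, Liu, and Xu (2025) dispensed with the initial classification by studying the global minimizer of the loss, and they bound the proportion of misclassified examinees. They also observed that the true profiles need not minimize the expected GNPC loss, because some ideal responses are fixed at 0 or 1.

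This article gives a proof in which the centroids never have to converge. Conditioning on an estimated centroid makes it the exact mean of the examinee's responses, so one exponential inequality accounts for the estimation error and the classification error together.

The theorem of Chiu and Köhn cannot be proven as printed, because it has counterexamples. It is proven here with its conclusion unchanged and with one hypothesis, completeness of the Q-matrix, strengthened to a margin condition. Section 2 reviews the method, and Section 3 contains the entire proof. Section 4, on which the proof does not depend, gives the counterexamples. It also shows that no weaker hypothesis will do for a fixed item sequence with probabilities bounded away from 0 and 1.

## 2. Review of Technical Key Concepts

### 2.1. Diagnostic Classification Models

A fixed number $K$ of binary attributes defines proficiency classes $\mathcal C_1,\dots,\mathcal C_M$ with profiles $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_M$. Row $\mathbf q_j$ of the Q-matrix lists the attributes required by item $j$. Examinee $i$ has the binary response vector $\mathbf Y_i=(Y_{i1},\dots,Y_{iJ})$. For $i\in\mathcal C_m$, write
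$$S_{mj}=P(Y_{ij}=1),\qquad \mathbf S_m=(S_{m1},\dots,S_{mJ}).$$
In a DCM, $S_{mj}$ depends on $\boldsymbol\alpha_m$ only through the attributes required by item $j$. In the DINA model, for instance, it equals $1-s_j$ if all of them are mastered and $g_j$ otherwise. The Q-matrix is *complete* if $\mathbf S_1,\dots,\mathbf S_M$ are distinct.

The true class memberships are treated as fixed. Every class is assumed to be nonempty, as the definition of the method requires. Limits are taken as $J\to\infty$, with $N$ depending on $J$. An estimator is *uniformly consistent* if the probability that it classifies all $N$ examinees correctly tends to 1.

### 2.2. The General Nonparametric Classification Method

The GNPC method fits a convex combination of the conjunctive and disjunctive ideal responses by least squares. Given a current classification $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_M$, the result is
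$$
\hat\eta_{mj}=\begin{cases}
0 & \text{if }\boldsymbol\alpha_m\text{ has none of the attributes required by item }j,\\
1 & \text{if it has all of them},\\
|\hat{\mathcal C}_m|^{-1}\sum_{i\in\hat{\mathcal C}_m}Y_{ij} & \text{otherwise.}
\end{cases}\tag{1}
$$
Call entry $(m,j)$ *fixed* in the first two cases and *free* in the third. An *update* assigns each examinee $i$ to a class that minimizes
$$d(\mathbf Y_i,\hat{\boldsymbol\eta}_m)=\|\mathbf Y_i-\hat{\boldsymbol\eta}_m\|^2,$$
with ties broken arbitrarily. The algorithm starts from an initial classification and performs one or more updates.

Two variants are covered by the same proof. In the NPC method, every entry is fixed at the conjunctive ideal response, and no initial classification is needed. In the *class-mean variant*, every entry is free. The calculations in Lemma 3 of Chiu and Köhn (2019) concern this second variant.

## 3. Consistency Theory of the GNPC Proficiency-Class Estimator

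Let $\tilde{\boldsymbol\eta}_m$ be the ideal response vector computed from the true classes, and let $\boldsymbol\mu_m=E(\tilde{\boldsymbol\eta}_m)$. Thus $\mu_{mj}$ equals $S_{mj}$ at a free entry and the prescribed 0 or 1 at a fixed entry. For $m\ne m'$, define the *margin*
$$G_{mm'}=\|\mathbf S_m-\boldsymbol\mu_{m'}\|^2-\|\mathbf S_m-\boldsymbol\mu_m\|^2 .$$
It depends only on the Q-matrix and the item response probabilities.

The following assumptions are those of Chiu and Köhn (2019):

- **A1** Different examinees respond independently.
- **A2** The responses of each examinee are independent, given his or her profile.
- **A3** Completeness holds for the Q-matrix.
- **A4** $Ne^{-J\varepsilon^2}\to0$ for every $\varepsilon>0$; that is, $\log N=o(J)$.
- **A5** The initial classification is uniformly consistent.

A4 is taken in the form used in their Theorem 2, and A5 is their Eq. 14. Their further requirement $N>J$ is not needed. Assumption A3 is replaced by the margin condition:

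- **A3⁺** For some $\delta\in(0,1/2]$ and all large $J$, $G_{mm'}\ge\delta J$ whenever $m\neq m'$.

This implies A3, because $\mathbf S_m=\mathbf S_{m'}$ would give $G_{mm'}=-G_{m'm}$.

The proof uses two elementary inequalities. First, if $Y$ is Bernoulli with mean $p$, then $Ee^{t(Y-p)}\le e^{t^2/8}$ (Hoeffding, 1963). Indeed, the logarithm of the left side vanishes at $t=0$ together with its derivative, and its second derivative is a Bernoulli variance, hence at most $1/4$. For constants $a,b,\lambda$, the difference $(Y-a)^2-(Y-b)^2$ is affine in $Y$ with slope $2(b-a)$, so
$$
E\,e^{\lambda(Y-a)^2-\lambda(Y-b)^2}\le e^{\lambda(p-a)^2-\lambda(p-b)^2+\lambda^2(a-b)^2/2}.\tag{2}
$$
Second, for $0\le c\le1/2$, the function $e^{-cx^2}$ has second derivative $2c(2cx^2-1)e^{-cx^2}\le0$ on $[-1,1]$. By Jensen's inequality,
$$
E\,e^{-cX^2}\le e^{-c(EX)^2}\qquad\text{whenever }|X|\le1.\tag{3}
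$$

**Lemma 1.** *Assume A1 and A2. Let $i\in\mathcal C_m$, $m'\ne m$, and $0\le\lambda\le1/2$. Then*
$$
P\big(d(\mathbf Y_i,\tilde{\boldsymbol\eta}_{m'})\le d(\mathbf Y_i,\tilde{\boldsymbol\eta}_m)\big)\le\exp\Big(-\lambda G_{mm'}+\tfrac{\lambda^2}{2}\|\boldsymbol\mu_m-\boldsymbol\mu_{m'}\|^2\Big).\tag{4}
$$
*For the class-mean variant, this holds for $0\le\lambda\le1$.*

*Proof.* Fix an item $j$. Write $Y=Y_{ij}$, $A=\tilde\eta_{mj}$, and $B=\tilde\eta_{m'j}$, and let $p,a,b$ be their respective means. Note that $B$ is independent of the responses in $\mathcal C_m$. The claim is that the mean of
$$Z_j=e^{\lambda(Y-A)^2-\lambda(Y-B)^2}$$
is at most the right side of Eq. 2.

Suppose entry $(m,j)$ is free, so that $a=p$. The responses of $\mathcal C_m$ to item $j$ are independent and identically distributed. By symmetry, they all have the same conditional mean given $(A,B)$. Their average is $A$, so that conditional mean is $A$. Hence, *given $(A,B)$, the response $Y$ is Bernoulli with mean $A$.* Apply Eq. 2 conditionally, and then Eq. 3 with $c=\lambda-\lambda^2/2$, which lies in $[0,1/2]$ for $0\le\lambda\le1$:
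$$EZ_j\le E\,e^{-c(A-B)^2}\le e^{-c(a-b)^2}.$$
Since $a=p$, this is the claim.

Suppose entry $(m,j)$ is fixed, so that $A=a$. Given $Y$, Eq. 3 with $X=Y-B$ and $c=\lambda\le 1/2$ allows $B$ to be replaced by $b$. Then Eq. 2 gives the claim.

Each $Z_j$ involves only the responses to item $j$, so $Z_1,\dots,Z_J$ are independent. The event in Eq. 4 implies $\prod_jZ_j\ge1$. Its probability is therefore at most $\prod_jEZ_j$, and the product of the $J$ bounds is the right side of Eq. 4. □

Lemma 1 holds for every test length and all class sizes. The consistency theorem follows by a union bound.

**Theorem 1.** *Assume A1 and A2. Let $\pi_0$ be the probability that the initial classification contains an error. Let $\pi$ be the probability that some update misclassifies some examinee.*

*(a) For the GNPC method and both variants, A3⁺ implies, for all large $J$,*
$$\pi\le\pi_0+NMe^{-\delta^2J/2}.$$
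*Hence, under A3⁺, A4, and A5, the estimator is uniformly consistent, whatever the number of updates.*

*(b) For the class-mean variant, let $\Delta^2=\min_{m\ne m'}\|\mathbf S_m-\mathbf S_{m'}\|^2$. Then*
$$\pi\le\pi_0+NMe^{-\Delta^2/2},$$
*and the first update misclassifies a given examinee with probability at most $\pi_0+Me^{-\Delta^2/2}$.*

*Proof.* Suppose the initial classification is correct, so that the first update uses the vectors $\tilde{\boldsymbol\eta}_m$. This update classifies examinee $i$ correctly unless the event in Eq. 4 occurs for one of the $M-1$ other classes. If none of these events occurs for any examinee, the update returns the true classification, and so does every later update. Thus $\pi$ is at most $\pi_0$ plus the sum of $N(M-1)$ probabilities of the form in Eq. 4. For one examinee and one update, $M-1$ such terms suffice.

For (a), take $\lambda=\delta$ and use $\|\boldsymbol\mu_m-\boldsymbol\mu_{m'}\|^2\le J$. Each term is then at most $e^{-\delta^2J/2}$. For (b), take $\lambda=1$. Here $\boldsymbol\mu_m=\mathbf S_m$ and $G_{mm'}=\|\mathbf S_m-\mathbf S_{m'}\|^2$, so each term is at most $e^{-\Delta^2/2}$. □

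Theorem 1(a) is the corrected form of Theorem 2 of Chiu and Köhn (2019). The initial classification may depend on the data in any way. For the NPC method, one may take $\pi_0=0$.

*Comment:* For the class-mean variant, A3⁺ says that $\Delta^2\ge\delta J$, which corresponds to the separation assumption of Ma et al. (2023). If the test repeats a fixed block of items, this is equivalent to A3, and the theorem of Chiu and Köhn holds for that variant as they stated it. Part (b) needs much less than linear separation. Under A5, the condition $\Delta^2-2\log N\to\infty$ gives uniform consistency, and $\Delta^2\to\infty$ makes the first update consistent for each examinee.

*Comment:* The ingredients of the proof are classical. The reduction to the true classes is the idea of Lemma 2 in Chiu and Köhn (2019). Hoeffding's bound and a union bound were used for the NPC method by Wang and Douglas (2015). Equation 3 is the exp-concavity of squared loss, familiar from prediction with expert advice (Kivinen & Warmuth, 1999). The conditional mean of an observation given the sample mean is the standard Rao–Blackwell calculation. The contribution here is to combine the last two, so that estimated centroids obey the same bound as known ones.

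## 4. Necessity of the Margin Condition

Assumptions A1 and A2 are in force throughout this section. For a pair $m\ne m'$, put
$$W(\mathbf y)=d(\mathbf y,\boldsymbol\mu_{m'})-d(\mathbf y,\boldsymbol\mu_m).$$
Then $EW(\mathbf Y_i)=G_{mm'}$ for $i\in\mathcal C_m$.

**Lemma 2.** *If every class has at least $J^3$ members, then $|d(\mathbf y,\tilde{\boldsymbol\eta}_l)-d(\mathbf y,\boldsymbol\mu_l)|\to0$ in probability, uniformly over $l$ and $\mathbf y\in\{0,1\}^J$.*

*Proof.* Each difference is at most $2\sum_{l,j}|\tilde\eta_{lj}-\mu_{lj}|$. Every $\tilde\eta_{lj}$ has variance at most $1/(4J^3)$, so this bound has mean at most $MJ^{-1/2}$. □

Consequently, for such class sizes, under A5, and for any constant $a>0$, the following holds with probability tending to 1: the first update misclassifies every $i\in\mathcal C_m$ with $W(\mathbf Y_i)\le-a$.

In both examples below, each class has $J^3$ members, so A4 holds and $N>J$.

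**Example 1** (the GNPC method). Let $K=2$, and let the test repeat the block $\mathbf q=(10),(01),(11),(11)$. Take the DINA model with $s_j=g_j=0.4$. The Q-matrix is complete.

For the NPC method, each item on which the ideal responses of two classes differ adds $0.6^2-0.4^2=0.2$ to their margin, and other items add nothing. Every block contains such an item. By Theorem 1(a), the NPC method is uniformly consistent, so this customary initialization satisfies A5.

For the GNPC method, take $\boldsymbol\alpha_m=(11)$ and $\boldsymbol\alpha_{m'}=(10)$. On each block,
$$\mathbf S_m=(0.6,0.6,0.6,0.6),\qquad\boldsymbol\mu_m=(1,1,1,1),\qquad\boldsymbol\mu_{m'}=(1,0,0.4,0.4).$$
Each block therefore adds $0.60-0.64=-0.04$ to the margin. By the law of large numbers, $W(\mathbf Y_i)/J\to-0.01$ in probability for $i\in\mathcal C_m$. So A1–A5 all hold, yet the first update misclassifies each examinee with profile $(11)$ with probability tending to 1.

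**Example 2** (the class-mean variant). Let $K=1$. Non-masters and masters answer item 1 correctly with probabilities 0.1 and 0.9. For $j\ge2$, the probabilities are $p_j=j^{-2/3}/10$ and $2p_j$. The Q-matrix is complete.

The total score on items $2,\dots,J$ has mean $r=\sum_{j=2}^Jp_j$ or $2r$, where $r$ is of order $J^{1/3}$. By Chernoff's bound for sums of independent Bernoulli variables, classifying by the threshold $1.5r$ errs with probability at most $e^{-r/16}$ per examinee. This initialization satisfies A5.

Let $m$ denote the non-masters and $m'$ the masters. If $y_1=1$, then
$$W(\mathbf y)\le0.1^2-0.9^2+3\sum_{j\ge2}p_j^2\le-0.8+0.09.$$
So A1–A5 all hold, yet the first update misclassifies each non-master with probability at least $0.1-o(1)$.

*Comment:* The examples locate two gaps in Chiu and Köhn (2019). First, fixed entries are referred there to the NPC theory, which does not cover the comparison of a fixed entry with a free one. This is the difficulty noted by Cui et al. (2025). Second, the Proposition there relies on $J\min_j\operatorname{Var}(\hat\eta_{mj})\to\infty$, although these variances shrink as the classes grow.

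**Theorem 2.** *Consider the GNPC method or the class-mean variant. Let the test consist of the first $J$ items of a fixed sequence that follows a DCM, with $\tau\le S_{mj}\le1-\tau$ for some $\tau>0$. Assume A1, A2, and, for large $J$, A3. If A3⁺ fails, then there are class sizes satisfying A4 and $N>J$ for which, along a subsequence of $J$, an update applied to the true classification makes an error with probability tending to 1.*

*Proof.* Since A3⁺ fails, there are a pair $m\ne m'$ and a subsequence along which $G=G_{mm'}$ satisfies $\max(G,1)/J\to0$. Work along this subsequence. Choose integers $1\le k\le J$, depending on $J$, such that
$$k=o(J),\qquad \max(G,1)=o(k^2/J).$$
For instance, $k=\lceil J^{3/4}\max(G,1)^{1/4}\rceil$ will do.

Put $v_j=\mu_{mj}-\mu_{m'j}$. Then $W(\mathbf y)=\sum_jw_j(y_j)$, where
$$w_j(y)=v_j(2y-\mu_{mj}-\mu_{m'j})=v_j^2+2v_j(y-\mu_{mj}).$$
Call the response $y_j^*$ *adverse*, where $y_j^*=0$ if $v_j>0$ and $y_j^*=1$ otherwise. Every entry of $\boldsymbol\mu_m$ and $\boldsymbol\mu_{m'}$ lies in $\{0,1\}\cup[\tau,1-\tau]$. Hence, with expectations taken for a member of $\mathcal C_m$,
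$$
w_j(y_j^*)\le Ew_j-2\tau|v_j|,\qquad w_j(y_j^*)\le-\tau|v_j|,\qquad Ew_j\le3v_j^2/\tau.\tag{5}
$$
For the last inequality, note that $Ew_j=v_j^2$ unless entry $(m,j)$ is fixed and $v_j\ne0$, in which case $|v_j|\ge\tau$.

If $v_j=0$, then the two entries are both free, or the two classes both have all, or both have none, of the required attributes. In each case $S_{mj}=S_{m'j}$. By A3, there is thus a constant $c>0$ with $\max_j|v_j|\ge c$ for large $J$.

Let $T$ consist of $k$ items with the largest values of $|v_j|$, and let $t=\min_{j\in T}|v_j|$. A member of $\mathcal C_m$ responds adversely to all of $T$ with probability at least $\tau^k$. Let $u$ be the conditional mean of $W$ given this event. By Eq. 5,
$$u\le G-2\tau kt\qquad\text{and}\qquad u\le-\tau\sum_{j\in T}|v_j|+3Jt^2/\tau.$$
If $t\ge\tau^2k/(6J)$, the first bound is at most $G-\tau^3k^2/(3J)$, which tends to $-\infty$. Otherwise $3Jt^2/\tau\le\tau kt/2$, and the second bound is at most $-\tau c/2$. Hence $u\le-2a$ for large $J$, where $a=\tau c/4$.

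Markov's inequality, applied conditionally to $W+J\ge0$, now gives
$$P\big(W(\mathbf Y_i)\le-a\big)\ge\tau^k\Big(1-\frac{J-2a}{J-a}\Big)\ge\frac{a\tau^k}{J}\qquad(i\in\mathcal C_m).$$
Give each class $\lceil J^3\tau^{-k}\rceil$ members along the subsequence and $J^3$ members elsewhere. Then $N>J$, and A4 holds because $k=o(J)$. By A1, some member of $\mathcal C_m$ has $W(\mathbf Y_i)\le-a$ with probability at least $1-e^{-aJ^2}$. Lemma 2 completes the proof. □

For these class sizes, the first update from any uniformly consistent start is not uniformly consistent. Nor can iteration converge to the true classification with probability tending to 1, since that classification is typically not a fixed point along the subsequence. In the setting of Theorem 2, A3⁺ is therefore necessary and sufficient for the conclusion of Chiu and Köhn to hold at all sample sizes allowed by A4.

## 5. Discussion and Conclusion

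Under the margin condition and the remaining assumptions of Chiu and Köhn (2019), uniform consistency of the GNPC estimator follows from one lemma and a union bound. The proof uses no central limit theorem, convergence of centroids, calibration sample, or earlier consistency theorem. It does not require large classes or probabilities bounded away from 0 and 1. Three points remain to be mentioned.

First, some versions of the method pool, for each item, all classes that agree on the attributes it requires. Lemma 1 and Theorem 1 hold for them unchanged. If $m$ and $m'$ are in the same pool, then $A=B$ and $Z_j=1$. Otherwise their pools are disjoint, and the responses within a pool are identically distributed, which is all that the proof uses.

Second, the initial classification is assumed, as it is by Chiu and Köhn. The bounds are free of class sizes because each examinee pulls the centroid of his or her own class closer. In high dimensions, the same effect can make wrong classifications stable (Silva-Sánchez & Lederman, 2025). Guarantees from weaker starting points require other arguments, such as those of Lu and Zhou (2016) for Lloyd's algorithm or of Cui et al. (2025) for the global minimizer.

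Third, the fixed entries in Eq. 1 have a practical cost. With noisy items they can make a margin negative, and a GNPC update can then spoil a correct NPC classification, as in Example 1. The margins of the class-mean variant are squared distances, so they are never negative.

## References

Chiu, C.-Y., & Douglas, J. A. (2013). A nonparametric approach to cognitive diagnosis by proximity to ideal response patterns. *Journal of Classification, 30*, 225–250.

Chiu, C.-Y., & Köhn, H.-F. (2019). Consistency theory for the general nonparametric classification method. *Psychometrika, 84*, 830–845.

Chiu, C.-Y., Sun, Y., & Bian, Y. (2018). Cognitive diagnosis for small educational programs: The general nonparametric classification method. *Psychometrika, 83*, 355–375.

Cui, C., Liu, Y., & Xu, G. (2025). Consistency theory of general nonparametric classification methods in cognitive diagnosis. *Psychometrika, 90*, 1136–1152.

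Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Kivinen, J., & Warmuth, M. K. (1999). Averaging expert predictions. In *Computational learning theory: EuroCOLT '99* (pp. 153–167). Berlin: Springer.

Lu, Y., & Zhou, H. H. (2016). *Statistical and computational guarantees of Lloyd's algorithm and its variants*. arXiv:1612.02099.

Ma, C., de la Torre, J., & Xu, G. (2023). Bridging parametric and nonparametric methods in cognitive diagnosis. *Psychometrika, 88*, 51–75.

Silva-Sánchez, D., & Lederman, R. R. (2025). *An observation on Lloyd's k-means algorithm in high dimensions*. arXiv:2506.14952.

Wang, S., & Douglas, J. (2015). Consistency of nonparametric classification in cognitive diagnosis. *Psychometrika, 80*, 85–100.
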